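\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\name}{\mathsf{datalog}^\circ}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\qs}{\sqsupseteq}

\title{Subexponential Convergence of Datalog over 2-Stable Clones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datalog over a uniformly stable commutative semiring converges in a linear number of steps. Much less is known when programs may use arbitrary monotone operations, such as non-commutative products, interpreted functions, or maps between value spaces. Suppose that every one-variable function composed from these operations and constants reaches its least fixpoint in $p$ steps. Abo Khamis et al.\ proved that a program with $N$ ground atoms then converges in $p+p^2+\cdots+p^N$ steps, and stated that this bound is tight. We show that it can be improved by an exponential factor: for every fixed $p\geq 2$, the na\"ive algorithm converges in $(p-1)^N\, 2^{O(N\log\log N/\log N)}$ steps. For $p=2$ the bound is subexponential. The reason is that na\"ive evaluation amortizes the cost of nested fixpoints. When $p=2$, a long sequence of inner fixpoints on $k$ variables costs asymptotically at most $k+1$ steps per fixpoint. We also prove that no bound polynomial in both $p$ and $N$ holds in this generality.
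\end{abstract}

\section{Introduction}

A query language that combines recursion with aggregation needs a reason for its programs to terminate. For $\name$, the extension of datalog to semirings due to Abo Khamis, Ngo, Pichler, Suciu and Wang~\cite{AKNPSW}, that reason is \emph{stability}: if recursions in a single variable converge, then all programs converge. Over commutative semirings the quantitative form of this principle is now well understood. The exponential bound of~\cite{AKNPSW} was replaced by polynomial bounds~\cite{IMNP1,IMNP2}, and recently by a linear one~\cite{Frisk}.

Those improvements expand the iterates into sums of monomials and then reorder the factors. They therefore need both distributivity and commutativity. Useful programs often lack one or the other. They concatenate strings, apply a threshold to a sum, or pass values from one semiring to another. Whether the convergence results extend to interpreted functions and multiple value spaces is one of the questions raised in~\cite{AKNPSW}.

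One result in~\cite{AKNPSW} needs no algebraic laws. It concerns a \emph{clone}, which is a set of monotone functions closed under composition. If every unary function in the clone converges in $p$ steps, then every system of $N$ equations converges in $\sum_{i=1}^N p^i$ steps~\cite[Theorem~3.4]{AKNPSW}. The proof nests one loop per variable, and each loop multiplies the running time by $p$. The same theorem asserts that the bound is attained. This would mean that, without further assumptions, the na\"ive algorithm may have to behave like an $N$-digit counter in base $p$.

In this paper we show that it never has to, once $p\geq2$ and $N$ is large. In an amortized sense, the first of the $p$ iterations of each loop is almost free, and this saving can be made at every level of the nesting. The base of the exponential drops from $p$ to $p-1$. When $p=2$, the first case in which the bound of~\cite{AKNPSW} is exponential, the exponential growth disappears.

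\subsection{Overview of the Results}

We call a clone \emph{$p$-stable} if each of its unary functions $t$ satisfies $t^{p+1}(\bot)=t^p(\bot)$. Let $T(N,p)$ be the largest number of steps that the na\"ive algorithm needs on a system of $N$ equations over a $p$-stable clone. Formal definitions are in Sec.~\ref{sec:clones}. According to~\cite{AKNPSW} we should have $T(2,2)=6$. A direct calculation already gives less.

\begin{ex}\label{ex:five}
Consider the system $x=f(x,y)$, $y=g(x,y)$ over a $2$-stable clone. For a fixed $x$, the second equation has the least solution $g^*(x)=g(x,g(x,\bot))$. Two iterations of $x\mapsto f(x,g^*(x))$ produce the final value of $x$:
\[
x_1=f(\bot,g^*(\bot)),\qquad x_2=f(x_1,g^*(x_1)).
\]
The expression for $x_1$ has depth $3$, and that for $x_2$ has depth $6$. Now let $y'$ be the least fixpoint of a different unary function, $y\mapsto g(f(\bot,y),y)$. It is given by an expression of depth $4$. From $y'\qs g(\bot,y')$ we obtain $y'\qs g^*(\bot)$, hence $f(\bot,y')\qs x_1$. Therefore $y'\qs g(x_1,y')$, which implies $y'\qs g^*(x_1)$. Thus $x_2\sq f(x_1,y')$, an expression of depth $5$. The same argument applies to $y$, so $T(2,2)\leq5$.
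\end{ex}

The example applies stability to a function that does not occur in the nested loops. Our main theorem does this systematically.

\begin{thm}\label{th:main}
For $p\geq2$ and $N\geq4$,
\[
T(N,p)\ \leq\ (p-1)^N\cdot 2^{O(N\log\log N/\log N)}\cdot p^{O(\sqrt N)},
\]
where the implied constants are absolute. In particular, every system of $N$ equations over a $2$-stable clone converges in $2^{O(N\log\log N/\log N)}$ steps.
\end{thm}

The theorem follows from a comparison of two evaluation strategies. Choose $k$ of the variables and call them \emph{inner}. \emph{Nested evaluation} alternates between solving the inner equations exactly and updating the other variables once. The na\"ive algorithm updates every variable once per step. Simulating each round of nested evaluation separately, as in~\cite{AKNPSW}, takes up to $\sum_{i=0}^k p^i$ steps per round. The next theorem replaces $p$ by $p-1$ in this sum.

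\begin{thm}\label{th:amortized}
Let $p\geq2$, $k\geq0$ and $\varepsilon>0$. Suppose that a system over a $p$-stable clone has $k$ inner variables, and that nested evaluation converges in $L$ rounds. Then the na\"ive algorithm converges in at most
\[
\Big(\varepsilon+\sum_{i=0}^k(p-1)^i\Big)L+E
\]
steps, where $E$ depends only on $p$, $k$ and $\varepsilon$. For $p=2$ the coefficient of $L$ is $k+1+\varepsilon$.
\end{thm}

These results contradict the tightness claim of~\cite[Theorem~3.4]{AKNPSW}. We locate the gap in its proof in Sec.~\ref{sec:lower}. The upper bounds of~\cite{AKNPSW} are not affected. In place of that claim we prove the following.

\begin{thm}\label{th:lower}
For every $p\geq2$ we have $T(p+1,p)\geq 2^p-1$. For every fixed $p\geq2$ we have $T(N,p)=\Omega\big((N/\log N)^{p-1}\big)$.
\end{thm}

Hence the $O(pN)$ bound for commutative semirings does not extend to clones, and neither does any bound polynomial in $p$ and $N$. We do not determine whether $T(N,p)$ is polynomial in $N$ for a fixed $p\geq2$. For $p\geq3$ our upper bound remains exponential.

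\subsection{Paper Organization}

Sec.~\ref{sec:clones} defines stable clones. Sec.~\ref{sec:nested} introduces nested evaluation and its basic properties. The main lemma is proved in Sec.~\ref{sec:saving}, and Theorems~\ref{th:main} and~\ref{th:amortized} are derived from it in Sec.~\ref{sec:convergence}. Sec.~\ref{sec:lower} treats lower bounds. Related work and open problems are in Sec.~\ref{sec:related} and Sec.~\ref{sec:conclusions}.

\section{Stable Clones}\label{sec:clones}

Let $V$ be a finite set of variables. Each $v\in V$ ranges over a poset $(P_v,\sq)$ with a least element $\bot$. For $W\subseteq V$ we write $P_W=\prod_{v\in W}P_v$, ordered componentwise. Elements of $P_V$ are called \emph{states}. An exponent on a function denotes iteration.

\begin{defn}
A \emph{clone} is a set of monotone functions $P_W\to P_v$, for $W\subseteq V$ and $v\in V$, that contains all constants and projections and is closed under composition. It is \emph{$p$-stable} if every member $t:P_v\to P_v$ satisfies $t^{p+1}(\bot)=t^p(\bot)$.
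\end{defn}

This is the notion called a c-clone in~\cite{AKNPSW}. Composition respects the indices: only a function into $P_v$ may be substituted for the argument $v$. A \emph{system} is a map $\Phi:P_V\to P_V$ whose components belong to the clone. The na\"ive algorithm computes $\bot\sq\Phi(\bot)\sq\Phi^2(\bot)\sq\cdots$, and it \emph{converges in $D$ steps} if $\Phi^D(\bot)$ is a fixpoint. In that case $\Phi^D(\bot)$ is the least fixpoint, and it lies below every $x$ with $\Phi(x)\sq x$.

\begin{ex}
Take any ordered value spaces with least elements, and any monotone operations on them. The functions defined by terms in these operations, with arbitrary constants, form a clone. The grounding of a $\name$ program that uses these operations over a finite active domain is a system, with one variable per ground IDB atom. For instance, we may take the polynomials over a naturally ordered semiring that is not commutative. The clone is then $p$-stable exactly when every univariate polynomial, with monomials $a_0xa_1\cdots xa_d$, converges in $p$ steps. This is a condition on all such polynomials, and not only on the functions $1+ax$.
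\end{ex}

We use one result of~\cite{AKNPSW}, the upper bound in their Theorem~3.4:
\begin{equation}\label{eq:old}
T(N,p)\ \leq\ \sum_{i=1}^Np^i\ \leq\ (p+1)^N.
\end{equation}
It has the following consequence. Suppose that the components of $F(y,c)$ belong to a $p$-stable clone, where $y$ is a tuple of $k$ variables and $F$ returns a tuple of the same type. Then
\[
F^*(c)\ :=\ \lfp\big(y\mapsto F(y,c)\big)
\]
is obtained by $(p+1)^k$ iterations from $\bot$, whatever the value of $c$. So the components of $F^*$ also belong to the clone.

From now on $p\geq2$ is fixed, and all systems are over $p$-stable clones.

\section{Nested Evaluation}\label{sec:nested}

Partition $V$ into a set $K$ of inner variables and a set $C$ of outer variables. Write states as $(y,c)\in P_K\times P_C$, and write $\Phi=(F,G)$ accordingly. The \emph{nested states} of $\Phi$ from a state $x=(y,c)$ are $X_s=(y_s,c_s)$, for $s\geq0$, where
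\[
c_0=c,\qquad y_s=F^*(c_s),\qquad c_{s+1}=G(y_s,c_s).
\]
Nested evaluation \emph{converges in $L$ rounds} if $c_{L+1}=c_L$ when $x=\bot$.

Our induction restarts the evaluation from states other than $\bot$. The posets need not have joins, so some care is needed to keep the resulting sequences increasing.

\begin{defn}
A \emph{supporting chain} for $\Phi$ is a sequence $\bot=\xi_0\sq\xi_1\sq\cdots\sq\xi_j$ with $\xi_{i+1}\sq\Phi(\xi_i)$ for all $i<j$. A state is \emph{supported} if it occurs on such a chain.
\end{defn}

\begin{lmm}\label{lem:supported}
Let $x$ be supported.
\begin{enumerate}
\item[(a)] The iterates $\Phi^\tau(x)$ increase with $\tau$ and are supported.
\item[(b)] For every $L$, the states $x\sq X_0\sq\cdots\sq X_L$ occur in this order on one supporting chain.
\end{enumerate}
\end{lmm}

\begin{proof}
If $x=\xi_j$ with $j>0$, then $x\sq\Phi(\xi_{j-1})\sq\Phi(x)$. The inequality $x\sq\Phi(x)$ also holds for $x=\bot$. So we may append $\Phi(x)$ to the chain, which proves (a).

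For (b), let $x=(y,c)$. Induction along the chain ending in $x$ shows that $y\sq F^*(c)$. The iterates of $F(\cdot,c)$ from $y$ increase, dominate the iterates from $\bot$, and stay below $F^*(c)$. They therefore reach $F^*(c)$. Since $c\sq G(y,c)$, pairing them with $c$ extends the chain to $X_0$. Next append $(y_0,c_1)$, and repeat the argument.
\end{proof}

\begin{defn}
$D_k(L)$ is the least $D$ such that $X_L\sq\Phi^D(x)$ holds for every system $\Phi$ with $k$ inner variables and every supported state $x$.
\end{defn}

The number of outer variables is unrestricted. The function $D_k$ is nondecreasing, and $D_0(L)\leq L$.

\begin{lmm}\label{lem:reduce}
If nested evaluation with $k$ inner variables converges in $L$ rounds, then the na\"ive algorithm converges in $D_k(L)$ steps. Consequently, $T(N,p)\leq D_k(T(N-k,p))$ for $N\geq k$.
\end{lmm}

\begin{proof}
Start from $x=\bot$. If $c_{L+1}=c_L$, then $X_L$ is a fixpoint of $\Phi$, so it dominates every iterate of $\Phi$ from $\bot$. Hence $X_L=\Phi^{D_k(L)}(\bot)$. For the second statement, the $c_s$ are the na\"ive iterates of $c\mapsto G(F^*(c),c)$, which is a system on $N-k$ variables.
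\end{proof}

We need two ways to derive one system from another. Let $x$ be supported for $\Phi$.

\paragraph{Freezing.}
Let $b$ be an inner variable. Delete its equation, and substitute the constant $x_b$ for $b$ in the other equations. Call the result $\Psi$, and let $x'$ be $x$ without its $b$-component. Deleting the $b$-components from a supporting chain that ends in $x$ gives a supporting chain for $\Psi$, because those components are all below $x_b$. So $x'$ is supported for $\Psi$. Since the iterates of $\Phi$ from $x$ increase, $\Psi^\tau(x')$ is below the corresponding components of $\Phi^\tau(x)$.

\paragraph{Coarsening.}
For $w\geq1$, write $G_y=G(y,\cdot)$ and define
\[
\Phi^{[w]}(y,c)\ :=\ \big(F(y,G_y^w(c)),\ G_y^w(c)\big).
\]
This is a system with the same inner variables. On a supported state $\xi=(y,c)$ we have $c\sq G_y(c)$ and $(y,G_y^w(c))\sq\Phi^w(\xi)$. It follows that $\Phi(\xi)\sq\Phi^{[w]}(\xi)\sq\Phi^{w+1}(\xi)$. Hence $x$ is supported for $\Phi^{[w]}$, and
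\[
(\Phi^{[w]})^\tau(x)\ \sq\ \Phi^{(w+1)\tau}(x).
\]

\section{Saving One Iteration per Variable}\label{sec:saving}

The following lemma bounds $D_k$ in terms of $D_{k-1}$. Its important feature is the coefficient $p-1$ in the definition of $U$.

\begin{lmm}\label{lem:main}
Let $k,m,u,M$ be positive integers, and let $w=um$. Let $A\geq D_{k-1}(m)$ and $B\geq D_{k-1}(M)$ be integers, and put
\[
U\ :=\ (p-1)(w+1)B+p+A.
\]
Suppose that the integer $\sigma$ satisfies
\begin{equation}\label{eq:sigma}
\sigma\geq A+m\qquad\text{and}\qquad M(\sigma u-w-A)\geq U.
\end{equation}
Then $D_k(nm)\leq A+U+\sigma n$ for all $n\geq0$.
\end{lmm}

We first describe the idea. Fix an inner variable $b$, and unfold the expression that nested evaluation computes for $b$ in round $L$. On a branch of this expression, call $w$ consecutive outer variables a \emph{run}. We build a unary function $t(z)$ by cutting each branch in one of two ways. If it meets $b$ again, we put the argument $z$ there. If it first completes $M$ runs, we put there a constant, namely the value that nested evaluation had at that point.

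Every such constant is at least $Mw$ rounds old. When $z=\bot$, this is a large advantage: the na\"ive algorithm traverses a run at the cost of one step per round, because a run requires no inner fixpoint. So $t(\bot)$ is available well ahead of schedule. For the remaining $p-1$ iterations we evaluate the same expression differently. One inner fixpoint of the coarsened system covers everything between two runs, so $M$ such fixpoints cover all of $t$, however large $L$ is.

\subsection{Setup}

Fix a system $\Phi$ with $k$ inner variables and a supported state $x$, and write $x^\tau=\Phi^\tau(x)$. We say that a tuple of values is \emph{reached at time $\tau$} if it is below the corresponding components of $x^\tau$. It is then reached at all later times. If the arguments of a component of $\Phi$ are reached at time $\tau$, then its result is reached at time $\tau+1$.

Choose an inner variable $b$, and let $K'=K\setminus\{b\}$. In this section we write states as $(z,y,c)\in P_b\times P_{K'}\times P_C$, and we write $\Phi=(f,F,G)$. The nested states from $x$ are $X_s=(z_s,y_s,c_s)$. We let $F^*(z,c)$ denote the least fixpoint of $y\mapsto F(z,y,c)$.

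Put $E=A+U$. We prove by induction on $n$ that $X_{nm}$ is reached at time $E+\sigma n$. So let $L=nm$, and assume that
\begin{equation}\label{eq:ih}
X_{im}\text{ is reached at time }E+\sigma i,\qquad\text{for all }0\leq i<n.
\end{equation}

\subsection{The Auxiliary Function}

We define tuples $Q(s,q),R(s,q,r)\in P_C$ and $Y(s,q)\in P_{K'}$, all of which are functions of $z\in P_b$. The index $s\in\{0,\dots,L\}$ is the round, $q$ is the number of runs still to be completed, and $r$ is the number of steps missing from the current run. Let $Q(s,0)=c_s$. For $1\leq q\leq M$ and $1\leq r\leq w$, let
\begin{align*}
R(s,q,0)&=Q(s,q-1),\\
R(0,q,r)&=c_0,\\
R(s,q,r)&=G\big(z,\ Y(s-1,q),\ R(s-1,q,r-1)\big)\qquad(s\geq1),\\
Q(s,q)&=R(s,q,w),\\
Y(s,q)&=F^*(z,Q(s,q)).
\end{align*}
Finally, let
\[
t(z)\ :=\ f\big(z,\ Y(L,M),\ Q(L,M)\big).
\]
This is a finite composition of constants and members of the clone. So $t$ belongs to the clone, and $z^*:=t^p(\bot)$ is a fixpoint of $t$.

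\begin{prop}\label{prop:sound}
$z_L\sq z^*$.
\end{prop}

\begin{proof}
Evaluate all tuples at $z=z^*$. By Lemma~\ref{lem:supported} there are a supporting chain $\xi_0,\xi_1,\dots$ and indices $j_0\leq\cdots\leq j_L$ with $\xi_{j_s}=X_s$. We show by induction on $j\leq j_L$ that
\begin{enumerate}
\item[(i)] $z^*$ dominates the $b$-component of $\xi_j$;
\item[(ii)] whenever $j\leq j_s$, all tuples $Y(s,\cdot)$, $Q(s,\cdot)$ and $R(s,\cdot,\cdot)$ dominate the corresponding components of $\xi_j$.
\end{enumerate}
Both statements hold for $j=0$. Assume them up to $j$, and let $j+1\leq j_s$. Then
\begin{align*}
z^*&=f(z^*,Y(L,M),Q(L,M))\qs f(\xi_j),\\
Y(s,q)&=F(z^*,Y(s,q),Q(s,q))\qs F(\xi_j).
\end{align*}
Since $\Phi(\xi_j)\qs\xi_{j+1}$, this settles $z^*$ and $Y(s,q)$.

Each of $Q(s,\cdot)$ and $R(s,\cdot,\cdot)$ is either $c_s$ or of the form $G(z^*,Y(s-1,\cdot),R(s-1,\cdot,\cdot))$. The tuple $c_s$ dominates the $C$-part of $\xi_{j+1}$, because $j+1\leq j_s$. A tuple of the second form dominates $G(\xi_j)$ if $j\leq j_{s-1}$, and it dominates $G(X_{s-1})=c_s$ otherwise. Either bound suffices. Taking $j=j_L$ in (i) completes the proof.
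\end{proof}

\subsection{The First Iteration}

Let $\Delta=\sigma u-w-A$, and define
\[
\theta(i,q)\ :=\ \max\big\{A+(A+m)i,\ \ E+\sigma i-q\Delta\big\}.
\]
Comparing the two terms of the maximum separately, and using $\sigma\geq A+m$, we get
\begin{align}
\theta(i,q)&\geq\theta(i-1,q)+A+m,\label{eq:theta1}\\
\theta(i,q)&\geq\theta(i-u,q-1)+A+w.\label{eq:theta2}
\end{align}

\begin{prop}\label{prop:first}
$t(\bot)$ is reached at time $\theta(n,M)+1$.
\end{prop}

\begin{proof}
Evaluate all tuples at $z=\bot$. It suffices to prove the following for $0\leq i\leq n$:
\begin{equation}\label{eq:claim}
Y(s,q)\text{ and }Q(s,q)\text{ are reached at time }\theta(i,q),\quad\text{for }s\leq im\text{ and }1\leq q\leq M.
\end{equation}
When $i<n$, the corresponding statement for $Q(s,0)=c_s$ follows from~\eqref{eq:ih}.

We use induction on $i$. For $i=0$ we have $Q(0,q)=c_0$ and $Y(0,q)\sq F^*(x_b,c_0)$. Freezing $b$ at the state $x$ shows that both are reached at time $D_{k-1}(0)\leq A\leq\theta(0,q)$.

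Now let $i\geq1$. Fix $q$, and put $s_0=(i-1)m$ and $\tau=\theta(i,q)-A$. We first show that
\begin{equation}\label{eq:start}
R(s_0,q,r)\text{ is reached at time }\tau,\qquad\text{for }w-m\leq r\leq w.
\end{equation}
This tuple consists of $\min(r,s_0)$ nested applications of $G$. The $d$-th application from the top has the argument $Y(s_0-d,q)$. It is enough to check that each argument at depth $d$ is reached at time $\tau-d$. There are three kinds of arguments other than $\bot$.
\begin{itemize}
\item For $Y(s_0-d,q)$, let $e=\lfloor d/m\rfloor$, so that $s_0-d\leq(i-1-e)m$. By the induction hypothesis and~\eqref{eq:theta1}, it is reached at time $\theta(i-1-e,q)\leq\tau-(e+1)m\leq\tau-d$.
\item If $r\geq s_0$, the innermost argument is $c_0$, at depth $s_0$. It is reached at time $0$, and $\tau\geq(A+m)i\geq s_0$.
\item If $r<s_0$, the innermost argument is $Q(s_0-r,q-1)$, at depth $r\leq w$. Here $s_0-r\leq(i-u)m$. So it is reached at time $\theta(i-u,q-1)$, which is at most $\tau-w$ by~\eqref{eq:theta2}.
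\end{itemize}
This proves~\eqref{eq:start}.

Next, freeze $b$ at the state $x^\tau$. Let $(\hat y_d,\hat c_d)$, for $0\leq d\leq m$, be the nested states of the frozen system from that state. This system has $k-1$ inner variables, so all these states are reached at time $\tau+A=\theta(i,q)$. We claim that
\[
R(s_0+d,q,r)\sq\hat c_d\quad\text{for }w-m+d\leq r\leq w,\qquad\text{and}\qquad Y(s_0+d,q)\sq\hat y_d.
\]
For each $d$, the second inequality follows from the first with $r=w$, by the monotonicity of $F^*$. The first inequality is~\eqref{eq:start} when $d=0$. When $d\geq1$, it follows by applying $G$ to the two inequalities for $d-1$. This proves~\eqref{eq:claim} for $s_0\leq s\leq im$. Smaller values of $s$ are covered by the induction hypothesis.
\end{proof}

\subsection{The Remaining Iterations}

Let $\ell=\max(0,L-Mw)$.

\begin{prop}\label{prop:later}
If $z$ and $c_\ell$ are reached at time $\tau$, then $t(z)$ is reached at time $\tau+(w+1)B+1$.
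\end{prop}

\begin{proof}
Freeze $b$ at the state $x^\tau$, and let $\beta=x^\tau_b\qs z$. Coarsen the frozen system by the factor $w$. Let $(\hat y_q,\hat c_q)$, for $0\leq q\leq M$, be the nested states of the resulting system from $x^\tau$ without its $b$-component. They are reached at time $\tau+(w+1)B$. Writing $G_q=G(\beta,\hat y_{q-1},\cdot)$, their definition gives
\begin{equation}\label{eq:coarse}
\hat c_q=G_q^w(\hat c_{q-1}),\qquad\hat y_{q-1}=F(\beta,\hat y_{q-1},\hat c_q),\qquad\text{for }1\leq q\leq M.
\end{equation}
By Lemma~\ref{lem:supported}, these states dominate their starting state, whose $C$-part is $\hat c_0$. Hence $G_q(\hat c_0)\qs G(x^\tau)\qs\hat c_0$, and so
\begin{equation}\label{eq:above}
c_0\sq c_\ell\sq\hat c_0\sq G_q^r(\hat c_{q-1})\qquad\text{for all }r\geq0.
\end{equation}
We prove three bounds by induction on $s$:
\begin{align*}
R(s,q,r)&\sq G_q^r(\hat c_{q-1})&&\text{if }q\geq1\text{ and }s\leq\ell+(q-1)w+r,\\
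Q(s,q)&\sq\hat c_q&&\text{if }q\geq0\text{ and }s\leq\ell+qw,\\
Y(s,q)&\sq\hat y_{q-1}&&\text{if }q\geq1\text{ and }s\leq\ell+qw.
\end{align*}
Consider first $R(s,q,r)$ with $r\geq1$. For $s=0$ the bound is~\eqref{eq:above}. For $s\geq1$, the induction hypothesis gives
\[
R(s,q,r)\ \sq\ G\big(\beta,\hat y_{q-1},G_q^{r-1}(\hat c_{q-1})\big)\ =\ G_q^r(\hat c_{q-1}).
\]
The case $r=w$ is the bound on $Q(s,q)$ for $q\geq1$. For $q=0$ that bound reads $c_s\sq\hat c_0$, which holds since $s\leq\ell$. The bound on $R(s,q,0)$ is the bound on $Q(s,q-1)$. Finally, $Y(s,q)\sq F^*(\beta,\hat c_q)\sq\hat y_{q-1}$, by the second equation in~\eqref{eq:coarse}.

Since $L\leq\ell+Mw$, all three arguments of $f$ in $t(z)$ are reached at time $\tau+(w+1)B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The tuple $c_\ell$ is reached at time $\theta(n,M)$. This is clear if $\ell=0$. Otherwise $\ell=(n-Mu)m$, and it follows from~\eqref{eq:ih} because $\Delta\leq\sigma u$.

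Apply Proposition~\ref{prop:first} once and Proposition~\ref{prop:later} $p-1$ times. We find that $z^*=t^p(\bot)$ is reached at time
\[
\theta(n,M)+1+(p-1)\big((w+1)B+1\big)\ =\ \theta(n,M)+U-A.
\]
The two conditions in~\eqref{eq:sigma}, together with $E=A+U$, give $\theta(n,M)+U\leq E+\sigma n$. By Proposition~\ref{prop:sound}, $z_L$ is therefore reached at time $\tau:=E+\sigma n-A$.

It remains to reach $y_L$ and $c_L$. Let $s_0=\max(0,L-m)$. The tuple $c_{s_0}$ is reached at time $\tau$: trivially if $n=0$, and by~\eqref{eq:ih} and $\sigma\geq A$ otherwise. Also, $y_s\sq F^*(z_s,c_s)$ for every $s$. Indeed, all iterates of the inner system with parameter $c_s$ have their $b$-component below $z_s$, so by induction they have their $K'$-part below $F^*(z_s,c_s)$.

Freeze $b$ at the state $x^\tau$, and let $(\hat y_d,\hat c_d)$ be the nested states of the frozen system. We have $z_s\sq z_L\sq x^\tau_b$ for all $s\leq L$. Induction on $d$ now gives $(y_{s_0+d},c_{s_0+d})\sq(\hat y_d,\hat c_d)$ for $d\leq L-s_0\leq m$. Hence $X_L$ is reached at time $\tau+A=E+\sigma n$.
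\end{proof}

\section{Convergence of the Na\"ive Algorithm}\label{sec:convergence}

\begin{proof}[Proof of Theorem~\ref{th:amortized}]
Let $\gamma_k=\sum_{i=0}^k(p-1)^i$, so that $\gamma_k=1+(p-1)\gamma_{k-1}$. By Lemma~\ref{lem:reduce} it suffices to show that $\limsup_L D_k(L)/L\leq\gamma_k$. This holds for $k=0$.

For $k\geq1$, fix $\delta>0$. By induction we can choose $m=M\geq1/\delta$ such that $A=B=D_{k-1}(m)$ is at most $(\gamma_{k-1}+\delta)m$. The conditions~\eqref{eq:sigma} can be written as
\[
\frac\sigma m\ \geq\ 1+\frac Am,\qquad\frac\sigma m\ \geq\ 1+\frac Aw+\frac U{Mw}.
\]
As $u\to\infty$, the last expression tends to $1+(p-1)B/M$. Since $p\geq2$, for large $u$ both conditions are met by an integer $\sigma$ with $\sigma/m\leq1+(p-1)(\gamma_{k-1}+\delta)+2\delta$. Lemma~\ref{lem:main} and the monotonicity of $D_k$ give $\limsup_L D_k(L)/L\leq\gamma_k+(p+1)\delta$. Now let $\delta\to0$.
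\end{proof}

For Theorem~\ref{th:main} we also need to control the additive term. Define
\[
\rho_0=E_0=1,\qquad\rho_k=(p-1)\rho_{k-1}+5,\qquad E_k=(p\,\rho_kE_{k-1})^2.
\]

\begin{lmm}\label{lem:explicit}
$D_k(L)\leq\rho_kL+E_k$ for all $k,L\geq0$. Moreover, $\rho_k\leq5(k+1)(p-1)^k$ and $E_k\leq(3p)^{6\cdot2^k}$.
\end{lmm}

\begin{proof}
The first statement is clear for $k=0$. For $k\geq1$, write $\rho=\rho_{k-1}$, and apply Lemma~\ref{lem:main} with
\[
m=E_{k-1},\quad u=p\rho,\quad M=pm,\quad A=(\rho+1)m,\quad B=\rho M+m,\quad\sigma=\rho_km.
\]
Then $\sigma\geq(\rho+2)m=A+m$. Each of the numbers $A$, $p$ and $(p-1)\rho+1$ is at most $w=p\rho m$. Also $(p-1)B\leq M((p-1)\rho+1)$ and $M\geq2$. Therefore
\[
U\ \leq\ Mw\big((p-1)\rho+1\big)+Mw+2w\ \leq\ Mw(\rho_k-2)\ \leq\ M(\sigma u-w-A),
\]
which verifies~\eqref{eq:sigma}. The lemma gives
\[
D_k(L)\ \leq\ A+U+\sigma\lceil L/m\rceil\ \leq\ \rho_kL+A+U+\sigma.
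\]
Since $\rho_k\leq3p\rho$, we have $A+\sigma\leq4w\leq2Mw$. So $A+U+\sigma\leq Mw\rho_k\leq E_k$.

The bound on $\rho_k$ follows by unrolling its recurrence. Using $\rho_j\leq(3p)^j$, we obtain
\[
\log E_k\ =\ \sum_{j=1}^k2^{k-j+1}\log(p\rho_j)\ \leq\ 2^{k+1}\log(3p)\sum_{j\geq1}\frac{j+1}{2^j}\ =\ 6\cdot2^k\log(3p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $k=\lfloor\frac12\log_2N\rfloor\geq1$. Since $\rho_k\geq2$, Lemmas~\ref{lem:reduce} and~\ref{lem:explicit} give, for every $N'\geq k$,
\[
T(N',p)+E_k\ \leq\ \rho_k\big(T(N'-k,p)+E_k\big).
\]
Apply this inequality $\lfloor N/k\rfloor$ times, and use~\eqref{eq:old} for the fewer than $k$ variables that remain:
\[
T(N,p)\ \leq\ \rho_k^{N/k}\big((p+1)^k+E_k\big)\ \leq\ (p-1)^N\cdot(5k+5)^{N/k}\cdot2(3p)^{6\sqrt N}.
\]
The middle factor is $2^{O(N\log\log N/\log N)}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

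\subsection{The Counter Is Not Stable}

The tightness proof in~\cite[Appendix~A]{AKNPSW} constructs functions $f_1,\dots,f_N$ that simulate a counter. It verifies stability for the unary functions obtained by fixing all but one argument of some $f_i$. However, the clone also contains their compositions. For $N=2$, the function $f_1$ depends only on its second argument $x$, and it returns $\lfloor x/p\rfloor$ for $x<p^2$. Substituting it into $f_2$ gives the unary function
\[
x\ \mapsto\ f_2(f_1(0,x),x)\ =\ \min(x+1,p^2).
\]
This function needs $p^2$ steps to converge. So the clone constructed there is not $p$-stable when $p\geq2$.

\subsection{A Stable Clone That Converges Slowly}

Fix an integer $a\geq1$, and put $\kappa=1+1/a$ and $H=(a+1)^p-1$. Define
\[
\varphi(1)=a,\qquad\varphi(j+1)=\varphi(j)+\lfloor\varphi(j)/a\rfloor\ \leq\ \kappa\,\varphi(j).
\]
Let $N$ be any integer with $\varphi(N)\geq H$. Each of $N$ variables ranges over its own copy of the chain $\{0,\dots,H\}$. All $N$ equations use the same formula:
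\[
f_v(x_1,\dots,x_N)\ :=\ \min\Big(H,\ \min_{1\leq j\leq N}\big(x_{(j)}+\varphi(j)\big)\Big),
\]
where $x_{(j)}$ is the $j$-th largest argument.

\begin{lmm}\label{lem:model}
The clone generated by $f_1,\dots,f_N$ is $p$-stable.
\end{lmm}

\begin{proof}
Consider terms in the single variable $x_v$. Fix two values $y\leq y'$, and let $g(e)=\min(e,\ y+(e-y)/\kappa)$. This function is monotone. We claim that every term $s$ other than the variable itself satisfies
\begin{equation}\label{eq:contract}
s(y)\ \geq\ g(s(y')).
\end{equation}
This implies the weaker inequality $s(y)\geq\min(s(y'),y)$, which the variable also satisfies.

We use induction on $s$. The claim is clear for constants. Let $s=f_i(s_1,\dots,s_N)$, and put $e=s(y')$. For each $j$, at least $j$ of the arguments have value at least $e-\varphi(j)$ at $y'$. We must show that at least $j$ of them have value at least $g(e)-\varphi(j)$ at $y$.

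If $g(e)-\varphi(j)\leq y$, the weaker inequality shows that the same $j$ arguments work. Otherwise $e-y>\kappa\varphi(j)$. In particular $\varphi(j)<H$, so $j<N$. At $y'$, at least $j+1$ arguments then have value at least $e-\kappa\varphi(j)>y$. Only the argument $s_v$ can be the variable itself, so~\eqref{eq:contract} applies to at least $j$ of them. At $y$, each of these has value at least $g(e-\kappa\varphi(j))=g(e)-\varphi(j)$. This proves the claim.

Now let $t:P_v\to P_v$ be given by a term other than the variable, and let $y'$ be its least fixpoint. For $y\leq y'$, inequality~\eqref{eq:contract} gives $y'-t(y)\leq(y'-y)/(a+1)$. Hence $y'-t^p(0)\leq H/(a+1)^p<1$, and so $t^p(0)=y'$. The identity function is trivially $p$-stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In the na\"ive evaluation of $(f_1,\dots,f_N)$, all variables have the same value, which grows by $a$ per step until it reaches $H$. This takes $H/a\geq(a+1)^{p-1}$ steps.

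For $a=1$ we have $\varphi(j)=2^{j-1}$, so $N=p+1$ variables suffice and the evaluation takes $2^p-1$ steps. In general $\varphi(j+1)\geq(1+\frac1{2a})\varphi(j)$, so $\varphi$ at least doubles every $2a$ indices. Thus any $N\geq1+2a\lceil p\log_2(a+1)\rceil$ suffices. For a fixed $p$, we may therefore take $a=\Theta(N/\log N)$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is~\cite{AKNPSW}. It introduced stable clones as a tool for $\name$, proved the bound~\eqref{eq:old}, and supplied the round-by-round comparison of nested and na\"ive evaluation that Theorem~\ref{th:amortized} improves. Solving a system by eliminating variables in turn goes back to Beki\'c~\cite{Bekic}. Its equational theory is developed by Bloom and \'Esik~\cite{BE}.

For commutative $q$-stable semirings, Im, Moseley, Ngo and Pruhs proved polynomial convergence, first for linear programs~\cite{IMNP1} and then in general~\cite{IMNP2}. Frisk et al.~\cite{Frisk} obtained the bound $(2q+2)N$. The polynomials over such a semiring form a $(q+2)$-stable clone~\cite{AKNPSW}, and for these particular clones the linear bound is far stronger than ours. All three papers argue on derivation trees and their commutative yields, a viewpoint also used in~\cite{EKL}. Our argument cuts an unfolded expression but never reorders it, and it uses no addition. Zhao et al.~\cite{Zhao} give fast algorithms for semirings of finite rank and for totally ordered absorptive semirings. We make no assumption on the height or the shape of the order.

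Deriving global iteration bounds from conditions on single loops is also a classical theme in dataflow analysis. Examples are the frameworks of Kam and Ullman~\cite{KU} and of Graham and Wegman~\cite{GW}; see~\cite{MR} for a survey. There, unary transfer functions are combined by a semilattice operation, whereas a clone may contain arbitrary monotone functions of several arguments.

\section{Conclusions}\label{sec:conclusions}

Stability of all unary functions constrains a recursive program more than the nested-loop analysis suggests. Using only monotonicity and composition, we lowered the base of the general convergence bound from $p$ to $p-1$, which makes the bound subexponential for $2$-stable clones.

A wide gap remains between the upper and lower bounds. For $p=2$, the obstacle to a better bound is the additive term $E_k$, which our recurrence squares at each level. For $p\geq3$, the method saves only one iteration per variable, and we do not know whether $T(N,p)$ grows exponentially. We also do not know whether the coefficient $k+1$ in Theorem~\ref{th:amortized} is optimal.

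\begin{thebibliography}{99}

\bibitem{AKNPSW}
M.~Abo Khamis, H.~Q. Ngo, R.~Pichler, D.~Suciu, and Y.~R. Wang.
Convergence of Datalog over (pre-) semirings.
arXiv:2105.14435. Preliminary version in \emph{PODS} 2022. Theorem and appendix numbers refer to the extended version.

\bibitem{Bekic}
H.~Beki\'c.
Definable operations in general algebras, and the theory of automata and flowcharts.
In \emph{Programming Languages and Their Definition}, LNCS 177. Springer, 1984.

\bibitem{BE}
S.~L. Bloom and Z.~\'Esik.
\emph{Iteration Theories}. Springer, 1993.

\bibitem{EKL}
J.~Esparza, S.~Kiefer, and M.~Luttenberger.
Newtonian program analysis.
\emph{J. ACM} 57(6), 2010.

\bibitem{Frisk}
S.~Frisk, S.~Im, P.~Koutris, B.~Moseley, H.~Ngo, K.~Pruhs, and H.~Zhao.
Optimal convergence of iterative methods for Datalog$^\circ$.
arXiv:2610.04062, 2026.

\bibitem{GW}
S.~L. Graham and M.~Wegman.
A fast and usually linear algorithm for global flow analysis.
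\emph{J. ACM} 23(1), 1976.

\bibitem{IMNP1}
S.~Im, B.~Moseley, H.~Ngo, and K.~Pruhs.
On the convergence rate of linear Datalog$^\circ$ over stable semirings.
arXiv:2311.17664, 2023.

\bibitem{IMNP2}
S.~Im, B.~Moseley, H.~Q. Ngo, and K.~Pruhs.
Polynomial time convergence of the iterative evaluation of Datalog$^\circ$ programs.
arXiv:2312.14063, 2023.

\bibitem{KU}
J.~B. Kam and J.~D. Ullman.
Global data flow analysis and iterative algorithms.
\emph{J. ACM} 23(1), 1976.

\bibitem{MR}
T.~J. Marlowe and B.~G. Ryder.
Properties of data flow frameworks.
\emph{Acta Informatica} 28, 1990.

\bibitem{Zhao}
H.~Zhao, S.~Deep, P.~Koutris, S.~Roy, and V.~Tannen.
Evaluating Datalog over semirings: A grounding-based approach.
arXiv:2403.12436, 2024.

\end{thebibliography}

\end{document}
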